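\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\begin{document}
\title{String Stability of Multiple-Predecessor Predictor-Feedback CACC: A Short Proof and a Correction for Unequal Communication Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the guarantees for the predictor-feedback cooperative adaptive cruise control (CACC) law of Samii, Angelopoulos, and Bekiaris-Liberis. The platoon consists of heterogeneous third-order vehicles with a common actuation delay, each receiving delayed data from several predecessors. The proof consists of one scalar differential equation, one inequality on the imaginary axis, and one induction. Under the original Routh--Hurwitz condition, it gives individual vehicle stability and speed/spacing regulation for all constant delays. It gives $\mathcal L_2$ string stability under the original parameter conditions when, for each vehicle, the data of all predecessors arrive with the same delay. This restriction is absent from the original theorem, but it cannot be dropped: we exhibit a leader and two followers that meet all the original hypotheses and amplify speed oscillations. For arbitrary constant communication delays, the same proof gives string stability under corrected explicit conditions, which are implied by the original ones in the equal-delay case.
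\end{abstract}

\section{Introduction}

\subsection{Motivation}
Actuation and communication delays can cause a platoon to amplify the speed fluctuations of its leader. Predictor feedback counteracts actuation delay, while multiple-predecessor following (MPF) permits short time headways. The design in \cite{SAB} combines the two. Its main result, \cite[Theorem 1]{SAB}, asserts string stability and regulation under explicit conditions on the parameters.

The proof in \cite{SAB} takes the Laplace transform of a predictor of dimension $3m+2$, where $m$ is the number of predecessors used. It then carries out separate frequency analyses for the nearest predecessor and for the others. Regulation is obtained from the final value theorem and derivatives of composed transfer functions. We show that none of this machinery is needed.

\subsection{Literature on Predictor-Based and MPF Designs}
The closest work is \cite{SAB}, which contains the only earlier proof known to us. The model, the controller, and the original conditions are taken from there. Predictor feedback and its interpretation through variation of constants are classical, see \cite{Art}. The single-predecessor design appears in \cite{BL}, and its robustness to communication delay is studied in \cite{SB}. The nominal MPF law, and the practice of bounding each of the $m$ transfer functions by $1/m$, come from \cite{Abol,Bian,Kon}. Reducing such a bound to a quadratic inequality in $\omega^2$ by means of $|\sin x|\le|x|$ is also standard, see, e.g., \cite{Ma,SAB}. Our counterexample uses the head-to-tail transfer function, as in \cite{ZO}. The idea of synchronizing delayed information to protect string stability goes back at least to \cite{Liu}.

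\subsection{Contributions}
The proof given here makes three simplifications.
\begin{enumerate}
\item We read the predictor as the solution of an initial value problem. One differentiation then gives a scalar closed-loop equation, with no matrix computation.
\item In that equation all predecessors enter in the same form. A single half-angle estimate therefore treats all of them.
\item Regulation follows by letting $t\to\infty$ in the closed-loop equation.
\end{enumerate}

The scalar equation also reveals a term that is missing in \cite{SAB}. It is present when a vehicle hears two consecutive predecessors with different delays. As a result, \emph{the string stability assertion of \cite[Theorem 1]{SAB} is false as stated}, and we give a counterexample. We prove that assertion under an equal-delay hypothesis, and we prove a corrected version for arbitrary constant delays. The rest of the theorem (vehicle stability and regulation) is proved with no added hypothesis. So is the norm bound for the transfer functions as they are written in \cite{SAB}. No result of \cite{SAB} is used.

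\subsection{Organization}
Section II recalls the platoon and its controller. Section III states the results and gives the counterexample. Section IV concludes. The main theorem is proved in Appendix A.

\section{MPF CACC With Actuation and Communication Delays}

\subsection{Vehicle Model, Measurements, and Nominal Law}
\textit{a) Vehicle dynamics:} The spacing, speed, and acceleration of follower $i=1,\dots,N$ obey
\begin{equation}\label{model}
\dot s_i=v_{i-1}-v_i,\qquad \dot v_i=a_i,\qquad \tau_i\dot a_i(t)=-a_i(t)+u_i(t-D),
\end{equation}
with lag $\tau_i>0$ and actuation delay $D\ge0$. The leader, $i=0$, obeys the last two equations. Its input and all initial histories are locally bounded and measurable.

\textit{b) Measurements and notation:} Follower $i$ uses data from vehicles $i-1,\dots,i-m_i$, where $1\le m_i\le i$. The data sent by vehicle $l$ are delayed by a constant $D_{{\rm c},l}\ge0$. Follower $i$ has a time headway $h_i>0$ and gains $\alpha_i,b_i,c_i>0$.

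Whenever one follower $i$ is under discussion, we write $m,\tau,\alpha,b,c$ for $m_i,\tau_i,\alpha_i,b_i,c_i$. We put $k=\alpha/h_i$ and $d_0=0$, and, for $n=1,\dots,m$,
\begin{equation}\label{notation}
d_n=D_{{\rm c},i-n},\qquad \delta_n=d_n-d_{n-1},\qquad \kappa_n=(m-n+1)k,\qquad \eta_n=b-(m-n)kh_{i-n}.
\end{equation}
In particular, $\eta_m=b$. The measurement vector $\bar x_i(t)$ consists of $s_{i-n}(t-d_n)$ for $0\le n<m$, and of $v_{i-n}(t-d_n)$ and $a_{i-n}(t-d_n)$ for $0\le n\le m$.

\textit{c) Nominal law:} For a vector $q$ with corresponding entries $q^s_n,q^v_n,q^a_n$, the nominal feedback is
\begin{equation}\label{nominal}
K_i^{\rm T}q=\tau\sum_{n=1}^m\Big[\kappa_n\big(q^s_{n-1}-h_{i-n+1}q^v_{n-1}\big)+b\big(q^v_n-q^v_0\big)+c\big(q^a_n-q^a_0\big)\Big].
\end{equation}

\subsection{Predictor-Feedback Law}
Let $\dot z=\Gamma_iz+\sum_{n=0}^mB_{i-n}w_n$ be the matrix form of the delay-free model
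\begin{equation}\label{free}
\dot z^s_{n-1}=z^v_n-z^v_{n-1}\quad(1\le n\le m),\qquad
\dot z^v_n=z^a_n,\quad \tau_{i-n}\dot z^a_n=-z^a_n+w_n\quad(0\le n\le m).
\end{equation}
The controller of \cite[(5)--(13)]{SAB} is
\begin{equation}\label{law}
u_i(t)=K_i^{\rm T}q_i(t),\qquad
q_i(t)=e^{\Gamma_iD}\bar x_i(t)+\sum_{n=0}^m\int_{t-D}^te^{\Gamma_i(t-\theta)}B_{i-n}u_{i-n}(\theta-d_n)\,d\theta.
\end{equation}

\section{String Stability Analysis}

\subsection{Main Results}
We use the definitions of \cite{SAB}. Write the closed-loop speed response as $V_i=\sum_{n=1}^mG_{i,i-n}V_{i-n}$. Follower $i$ is \emph{individually stable} if its closed-loop characteristic polynomial is Hurwitz. The platoon is \emph{$\mathcal L_2$ string stable} if, for every follower,
\begin{equation}\label{SS}
\sum_{n=1}^m\|G_{i,i-n}\|_\infty\le1,\qquad\text{where}\quad\|G\|_\infty=\sup_{\omega\ge0}|G(j\omega)|.
\end{equation}

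To state the conditions, set $r_n=\kappa_n|\delta_n|$ and
\begin{align}
\beta&=\frac1{\tau^2}+\frac{2mc}{\tau}-2m(\alpha+b),&
\gamma_n&=m^2\big((\alpha+b)^2-\eta_n^2\big)-\frac{2mk}{\tau},\label{bg}\\
\bar\beta&=\beta-2m^2cr_1(D+2d_1),&
\bar\gamma&=\gamma_1-2m^2r_1\big(r_1+2|\eta_1|+k(D+2d_1)\big).\label{bar}
\end{align}
These are the quantities in \cite[(21)--(24)]{SAB}, with terms collected. The hypotheses of \cite[Theorem 1]{SAB} are that every follower satisfies
\begin{equation}\label{H}
\Big(\frac1\tau+mc\Big)(\alpha+b)>k
\end{equation}
and one of the two alternatives
\begin{equation}\label{old}
\begin{aligned}
&\bar\beta\ge0,\quad\beta\ge0,\quad\bar\gamma\ge0,\quad\gamma_n\ge0\quad(2\le n\le m),\qquad\text{or}\\
&\bar\beta<0,\quad\beta<0,\quad4\bar\gamma\ge\bar\beta^2,\quad4\gamma_n\ge\beta^2\quad(2\le n\le m).
\end{aligned}
\end{equation}
Our conditions for arbitrary delays use $\ell_n=|D-\delta_n/2|$ and
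\begin{equation}\label{hat}
\hat\beta_n=\beta-2m^2cr_n\ell_n,\qquad
\hat\gamma_n=\gamma_n-m^2r_n\big(r_n+2|\eta_n|+2k\ell_n\big).
\end{equation}

\textit{Theorem 1:} Consider the platoon (\ref{model}) under the laws (\ref{law}), with any $D\ge0$ and any constant communication delays. Suppose that every follower satisfies (\ref{H}).
\begin{enumerate}
\item[(a)] Every follower is individually stable, with characteristic polynomial and transfer functions
\begin{align}
p(s)&=s^3+\Big(\frac1\tau+mc\Big)s^2+m(\alpha+b)s+mk,\label{p}\\
G_{i,i-n}(s)&=e^{-sd_n}\,\frac{cs^2+\eta_ns+k+\kappa_ne^{-sD}\big(e^{s\delta_n}-1\big)}{p(s)}.\label{G}
\end{align}
If the leader has constant speed $v_{\rm ss}$, then $a_i(t)\to0$, $v_i(t)\to v_{\rm ss}$, and $s_i(t)\to h_iv_{\rm ss}$ as $t\to\infty$, for $i=1,\dots,N$.

\item[(b)] The platoon is $\mathcal L_2$ string stable if every follower satisfies
\begin{equation}\label{new}
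\hat\gamma_n\ge0\quad\text{and}\quad\hat\beta_n\ge-2\sqrt{\hat\gamma_n}\qquad(1\le n\le m).
\end{equation}

\item[(c)] Suppose that every follower satisfies (\ref{old}). Let $G^\circ_{i,i-n}$ denote (\ref{G}) with $\delta_n$ replaced by zero when $n\ge2$. Then $\sum_{n=1}^m\|G^\circ_{i,i-n}\|_\infty\le1$. In particular, the platoon is $\mathcal L_2$ string stable if every follower also satisfies
\begin{equation}\label{equal}
d_1=d_2=\dots=d_m.
\end{equation}
\end{enumerate}

\textit{Proof:} See Appendix A.

\medskip
The following consequence contains \cite[Corollary 1]{SAB}.

\textit{Corollary 1:} Suppose that there are no communication delays and that every follower satisfies (\ref{H}). Then, for any $D\ge0$, the platoon is $\mathcal L_2$ string stable if every follower satisfies $\gamma_n\ge0$ and $\beta\ge-2\sqrt{\gamma_n}$ for $1\le n\le m$.

\textit{Proof:} All $r_n$ vanish, so these conditions are (\ref{new}). \hfill$\blacksquare$

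\medskip
\textit{Remark 1:} The functions $G^\circ_{i,i-n}$ are those in \cite[(A.20), (A.21)]{SAB}. Thus part (c) proves the norm bound of \cite{SAB} under exactly its hypotheses. However, $G^\circ_{i,i-n}$ differs from the actual transfer function when $n\ge2$ and $d_n\ne d_{n-1}$. The speed $v_{i-n}$ reaches follower $i$ directly, with delay $d_n$. It also reaches it through the spacing $s_{i-n+1}$, with delay $d_{n-1}$. For $n\ge2$, the expansion \cite[(A.7)]{SAB} assigns the delay $d_n$ to both routes.

\textit{Remark 2:} Condition (\ref{equal}) holds when $m=1$, and when all communication delays are equal. It can also be enforced by holding the received data in a buffer until they have age $\max_nd_n$, in the spirit of \cite{Liu}. Conditions (\ref{old}) must then be checked with this maximum in place of $d_1$. Our proof covers this case, because it never uses that different receivers hear a given sender with the same delay.

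\subsection{A Counterexample With Unequal Delays}
\textit{Proposition 1:} There is a platoon with two followers that satisfies (\ref{H}) and (\ref{old}) but is not $\mathcal L_2$ string stable.

\textit{Proof:} Take $D=100$, $D_{{\rm c},0}=1$, $D_{{\rm c},1}=0$, all lags equal to $1/20$, and the parameters below. The last four columns are computed from (\ref{bg}) and (\ref{bar}).
\[
\begin{array}{c|ccccc|cccc}
i&m_i&h_i&\alpha_i&b_i&c_i&\beta&\bar\beta&\bar\gamma&\gamma_2\\\hline
1&1&6&6&30&1&368&164&30&-\\
2&2&3&3&3&1&456&456&28&28
\end{array}
\]
Both followers satisfy the first alternative in (\ref{old}). They also satisfy (\ref{H}), since $21\cdot36>1$ and $22\cdot6>1$.

Put $W(s)=e^{-100s}-e^{-101s}=s-\frac{201}2s^2+O(s^3)$. By (\ref{G}),
\begin{align*}
G_{1,0}&=\frac{e^{-s}(s^2+30s+1)+W}{s^3+21s^2+36s+1}
=\frac{1+30s-129s^2+O(s^3)}{s^3+21s^2+36s+1}=1-6s+66s^2+O(s^3),\\
G_{2,1}&=\frac{s^2-3s+1}{s^3+22s^2+12s+2},\\
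G_{2,0}&=\frac{e^{-s}(s^2+3s+1)+W}{s^3+22s^2+12s+2}
=\frac{1+3s-102s^2+O(s^3)}{s^3+22s^2+12s+2}.
\end{align*}
The transfer function from $v_0$ to $v_2$ is therefore
\[
T=G_{2,1}G_{1,0}+G_{2,0}=\frac{2-6s-17s^2+O(s^3)}{s^3+22s^2+12s+2}=1-9s+\frac{69}2s^2+O(s^3).
\]
Hence $|T(j\omega)|^2=1+12\omega^2+O(\omega^3)$, which exceeds one for small $\omega>0$. But (\ref{SS}) would give $\|G_{1,0}\|_\infty\le1$ and then $\|T\|_\infty\le\|G_{2,1}\|_\infty+\|G_{2,0}\|_\infty\le1$. \hfill$\blacksquare$

\medskip
The second follower thus amplifies slow oscillations of the leader. This failure does not depend on how its response is divided between $G_{2,1}$ and $G_{2,0}$.

The example also gives a check on the term missing in \cite{SAB}. The limit of $s_2$ is $v_{\rm ss}\lim_{s\to0}(G_{1,0}-T)/s=3v_{\rm ss}=h_2v_{\rm ss}$, as it should be. Using $G^\circ_{2,0}$, that is, deleting $W$ from $G_{2,0}$, would give $\frac72v_{\rm ss}$. This would contradict the regulation statement of \cite[Theorem 1]{SAB} itself.

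\section{Conclusions}
The predictor-feedback MPF loop reduces to a scalar third-order equation. Under (\ref{H}), this equation gives vehicle stability and regulation for all constant delays. With (\ref{H}) in force, the conditions (\ref{old}) of \cite{SAB} give string stability when each vehicle hears its predecessors with a common delay, but not in general. Conditions (\ref{new}) account for the differences between consecutive delays and suffice in all cases.

\section*{Appendix A}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\textit{a) The closed-loop equation:} Fix a follower $i$ and put $y_n(t)=v_{i-n}(t-d_n)$, so that $y_0=v_i$. Let $t\ge D+\max_nd_n$. By variation of constants, $q_i(t-D)$ is the value at time $t$ of the solution of (\ref{free}) that starts from $\bar x_i(t-D)$ at time $t-D$, with inputs $w_n(\theta)=u_{i-n}(\theta-D-d_n)$. By (\ref{model}), the pair $(y_n,\dot y_n)$ solves the equations for $(z^v_n,z^a_n)$ with these inputs and initial values. So the speed and acceleration entries of $q_i(t-D)$ are $y_n(t)$ and $\dot y_n(t)$, and its spacing entry $q^s_{n-1}$ is
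\begin{equation}\label{sigma}
\sigma_n(t)=s_{i-n+1}(t-D-d_{n-1})+\int_{t-D}^t\big(y_n(\theta)-y_{n-1}(\theta)\big)\,d\theta.
\end{equation}
Substituting in (\ref{nominal}) and (\ref{model}) gives
\begin{equation}\label{loop}
\ddot v_i+\frac{\dot v_i}\tau=\sum_{n=1}^m\Big[\kappa_n\big(\sigma_n-h_{i-n+1}y_{n-1}\big)+b(y_n-v_i)+c(\dot y_n-\dot v_i)\Big].
\end{equation}
The right side is locally absolutely continuous, so we may differentiate almost everywhere. From (\ref{sigma}) and $\dot s_{i-n+1}=v_{i-n}-v_{i-n+1}$,
\[
\dot\sigma_n(t)=y_n(t)-y_{n-1}(t)+y_n(t-D+\delta_n)-y_n(t-D).
\]
Also, $\sum_n\kappa_n(y_n-y_{n-1})=k\sum_n(y_n-v_i)$ by telescoping. The derivative of (\ref{loop}) is therefore
\begin{equation}\label{ode}
p\Big(\frac d{dt}\Big)v_i(t)=\sum_{n=1}^m\Big[c\ddot y_n(t)+\eta_n\dot y_n(t)+ky_n(t)+\kappa_n\big(y_n(t-D+\delta_n)-y_n(t-D)\big)\Big].
\end{equation}
This gives (\ref{p}) and (\ref{G}). A cubic $s^3+p_2s^2+p_1s+p_0$ with positive coefficients is Hurwitz if and only if $p_2p_1>p_0$. For $p$, this is (\ref{H}).

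\medskip
\textit{b) String stability:} Fix $n$ and $\omega\ge0$. The numerator of the fraction in (\ref{G}) at $s=j\omega$ is $A+E$, where
\[
A=k-c\omega^2+j\eta_n\omega,\qquad E=2j\kappa_n\sin(\omega\delta_n/2)\,e^{-j\omega(D-\delta_n/2)}.
\]
Since $p(j\omega)=m(k-c\omega^2)-\omega^2/\tau+j\omega\big(m(\alpha+b)-\omega^2\big)$, we have
\[
|p(j\omega)|^2-m^2|A|^2=\omega^2\big(\omega^4+\beta\omega^2+\gamma_n\big).
\]
The inequality $|\sin x|\le|x|$ gives $|E|\le r_n\omega$ and $|\operatorname{Re}E|\le r_n\ell_n\omega^2$. Hence
\begin{align*}
|A+E|^2-|A|^2&=|E|^2+2\eta_n\omega\operatorname{Im}E+2(k-c\omega^2)\operatorname{Re}E\\
&\le r_n\omega^2\big(r_n+2|\eta_n|+2(k+c\omega^2)\ell_n\big).
\end{align*}
Combining the last two displays, and then using (\ref{new}), we obtain
\begin{equation}\label{key}
|p(j\omega)|^2-m^2|A+E|^2\ \ge\ \omega^2\big(\omega^4+\hat\beta_n\omega^2+\hat\gamma_n\big)\ \ge\ \omega^2\big(\omega^2-\sqrt{\hat\gamma_n}\big)^2\ \ge\ 0.
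\end{equation}
Thus $\|G_{i,i-n}\|_\infty\le1/m$. Summing over $n$ proves part (b).

This estimate holds for any real value of $\delta_n$, so it also applies to $G^\circ_{i,i-n}$, with $(\hat\beta_n,\hat\gamma_n)=(\beta,\gamma_n)$ for $n\ge2$. For $n=1$ we have $\ell_1\le D+2d_1$, and so $\hat\beta_1\ge\bar\beta$ and $\hat\gamma_1\ge\bar\gamma$. Either alternative in (\ref{old}) therefore implies (\ref{new}) for these pairs. Finally, $G^\circ_{i,i-n}=G_{i,i-n}$ under (\ref{equal}). This proves part (c).

\medskip
\textit{c) Regulation:} We show by induction on $i$ that $(v_i,\dot v_i,\ddot v_i)\to(v_{\rm ss},0,0)$ and, for $i\ge1$, that $s_i\to h_iv_{\rm ss}$. For the leader this is the hypothesis. Suppose that it holds for all vehicles ahead of $i$. The right side of (\ref{ode}) then tends to $mkv_{\rm ss}=p(0)v_{\rm ss}$. So $v_i-v_{\rm ss}$ solves a Hurwitz linear equation whose forcing tends to zero, and hence $(v_i,\dot v_i,\ddot v_i)\to(v_{\rm ss},0,0)$.

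The integrals in (\ref{sigma}) now tend to zero, and (\ref{loop}) yields
\[
\sum_{n=1}^m\kappa_n\big(s_{i-n+1}(t-D-d_{n-1})-h_{i-n+1}v_{\rm ss}\big)\to0.
\]
The terms with $n\ge2$ tend to zero by the induction hypothesis. Since $\kappa_1>0$, it follows that $s_i\to h_iv_{\rm ss}$. This completes part (a) and the proof of Theorem 1. \hfill$\blacksquare$

\end{document}
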